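# On Principal Components and Finitely Many Orientations: Sharp Limits to a Natural Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Artemiou and Li (2009) studied linear regression with an orientationally uniform covariance matrix and independent coefficients of full support. They showed that a higher-ranking principal component is more correlated with the response than a lower-ranking one with probability above 1/2. Under rotation invariance this probability follows an arctangent law. We ask how much can be guaranteed, over all such coefficient distributions, when the $p$ principal axes form one of at most $m$ orthogonal frames. The best guarantee over all frames and spectra is found exactly. It equals 1/2 for one frame, and tends to $1/2+(1-1/m)^2/2$ as $p\to\infty$. For a given distribution of the eigenvalue ratio, every choice of frames falls short of the arctangent law by at least $c/\sqrt m$ once $p\ge m/c$, where $c>0$ depends only on that distribution. Suitable frames lose at most an absolute constant times $1/\sqrt m$, so this order is sharp.

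**Key words and phrases:** Arctangent law, exchangeability, lower bound, orientationally uniform distribution, principal components, regression.

## 1. Introduction

Principal components are computed without the response, yet the leading ones often predict it best. Cook (2007) reviewed the long argument over why this happens, and Li (2007) conjectured that an arbitrary choice of covariance matrix and regression coefficients is enough to produce the effect. Artemiou and Li (2009) proved the conjecture. Writing $\rho_i$ for the squared correlation between the response and the $i$th component, they obtained $P(\rho_i\ge\rho_j)>1/2$ for $i<j$.

Later work replaced this inequality by an identity. If the coefficient vector or the system of eigenvectors is rotation invariant, the probability equals

$$\theta=\frac2\pi E\arctan\sqrt\kappa,\tag{1.1}$$

where $\kappa$ is the ratio of the $i$th to the $j$th largest eigenvalue; see Ni (2011) and Artemiou and Li (2013). Jones and Artemiou (2020) treated Hilbertian predictors, and Jones, Artemiou and Li (2020) treated kernel components.

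Rotation invariance, however, is much more than the original theorem assumes. There the eigenvectors need only be exchangeable, so nature may draw an orthonormal basis from a finite list and shuffle it. This suggests the following question.

> If nature has only $m$ orientations to choose from, how far above 1/2 can the bound be raised while remaining valid for all admissible regression coefficients?

We give two answers. When the spectrum may be as favorable as we like, Theorem 3.1 gives the best bound exactly. When the distribution of $\kappa$ is fixed and the dimension $p$ exceeds a sufficiently large multiple of $m$, Theorems 3.2 and 3.3 show that the best bound lies below (1.1) by a quantity of order $m^{-1/2}$. In high dimension, therefore, order $\varepsilon^{-2}$ orientations are necessary and sufficient to come within $\varepsilon$ of the arctangent law.

That a few rotations can imitate all rotations is familiar in convex geometry (Bourgain, Lindenstrauss and Milman (1988)). For $N$ independent Gaussian vectors, the worst one-dimensional projection is known to depart from normality at the scale $\sqrt{p/N}$; see Bartl and Mendelson (2026), and Bickel, Kur and Nadler (2018) for the projection pursuit background. Our lower bound concerns axes that may be designed and weighted at will, and it has to produce a departure of a prescribed sign.

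Section 2 gives two examples. The bounds are formulated and proved in Section 3.

## 2. The Limitation as Seen Through Two Examples

Condition on $\kappa>1$ and on the coefficient vector $b$. Call two unit vectors $x,y$ *balanced* if $\kappa(b^Tx)^2\ge(b^Ty)^2$ and $\kappa(b^Ty)^2\ge(b^Tx)^2$. If the axes of the $i$th and $j$th components are balanced, then $\rho_i\ge\rho_j$ whichever of them carries the larger eigenvalue. Otherwise this holds for exactly one of the two assignments. Hence

$$P(\rho_i\ge\rho_j)=\tfrac12+\tfrac12P(\text{the two axes are balanced}).\tag{2.1}$$

First let the eigenvectors be a random permutation of the standard basis, and take $b=(1,t,\ldots,t^{p-1})^T$. For small $t>0$ no pair is balanced. With one orientation, then, the constant 1/2 cannot be improved for any spectrum.

Next let $p=2$, and choose uniformly among the $m$ bases obtained by rotating the standard one through multiples of $\pi/(2m)$. A basis is balanced when its angle to $b$, modulo $\pi/2$, lies in a closed arc of length $2\arctan\sqrt\kappa-\pi/2$. The proportion of $m$ equally spaced points in an arc is within $1/m$ of the relative length of the arc. So (2.1) is within $1/(2m)$ of the arctangent law for every $b\neq0$. We shall see that no list of bases achieves this order in high dimension.

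## 3. Formulation and Proof of the Bounds

Throughout, $p\ge2$ and $i<j$ are fixed, $Z$ is standard normal, and $c,C$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\preceq$ is the positive semidefinite order.

**Definition 3.1.** As in Artemiou and Li (2009), $\Sigma=\sum_k\sigma_k^2v_kv_k^T$ is *orientationally uniform* if the $\sigma_k^2$ are positive and exchangeable with a joint density, the $v_k$ are orthonormal and exchangeable, and the two families are independent. A *frame* is an unordered set of $p$ orthogonal lines through the origin, called *axes*, which we represent by unit vectors. We say that $\Sigma$ *has $m$ frames* if the frame of $v_1,\ldots,v_p$ takes at most $m$ values.

Let $\Sigma$ be orientationally uniform, $E(X|\Sigma)=0$, $\operatorname{Var}(X|\Sigma)=\Sigma$ and $Y=\beta^TX+\delta$. Here $\beta$ is independent of $(X,\Sigma)$, and $\delta$ is independent of $(X,\beta,\Sigma)$ with mean 0 and variance $\tau^2\in(0,\infty)$. Let $(\sigma^2_{(k)},v_{(k)})$ be the eigenpairs in decreasing order, and put

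$$\rho_k=\operatorname{Corr}^2(Y,v_{(k)}^TX\mid\beta,\Sigma),\qquad \kappa=\sigma^2_{(i)}/\sigma^2_{(j)}.$$

Note that $\kappa>1$ almost surely.

**Definition 3.2.** The *guaranteed probability* $G$ is the infimum of $P(\rho_i\ge\rho_j)$ over all distributions of $\beta$ that give positive mass to every nonempty open set.

The theorem of Artemiou and Li gives $G\ge1/2$. Define

$$h(x,y)=\tfrac12\{P(\kappa x^2\ge y^2)+P(\kappa y^2\ge x^2)\},\qquad F(b)=Eh(b^Tv_1,b^Tv_2).$$

The function $h$ is symmetric, even in each argument, and unchanged by a common rescaling of its arguments.

**Lemma 3.1.** *We have $G=\inf_bF(b)\le\theta$.*

**Proof.** By formula (3.7) of Artemiou and Li (2009),
$$\rho_k=\sigma^2_{(k)}(\beta^Tv_{(k)})^2/(\beta^T\Sigma\beta+\tau^2).$$
The sorting permutation depends only on the eigenvalues, so $(v_{(i)},v_{(j)})$ is independent of $\kappa$ and distributed as $(v_1,v_2)$. Thus $P(\rho_i\ge\rho_j)=EF(\beta)$. Mixing a point mass at $b$ with a vanishing proportion of $N(0,I)$ gives $G=\inf F$. Taking $\beta\sim N(0,I)$ gives $EF(\beta)=\theta$. ∎

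We begin with the exact bound. Split $p-1$ into nonnegative integers $q_1,\ldots,q_m$ that differ by at most one, and put

$$G^*(p,m)=\frac12+\frac1{2m}\sum_{r=1}^m\frac{(p-q_r)(p-q_r-1)}{p(p-1)}.$$

**Theorem 3.1.** *If $\Sigma$ has $m$ frames, then $G\le G^*(p,m)$. For every $p$ and $m$, some $\Sigma$ with $m$ frames attains equality for all $i<j$.*

**Proof.** Let the frames have probabilities $w_1,\ldots,w_m$, some possibly zero, and assign the larger $q_r$ to the more probable frames. Build subspaces $\{0\}=V_0\subset\cdots\subset V_{p-1}$ by adjoining one axis at a time, using frame $r$ exactly $q_r$ times. This is possible because every frame has an axis outside any proper subspace. Put $V_p=\mathbb R^p$, take orthonormal $e_1,\ldots,e_p$ with $e_k\in V_k$, and let $b_t=\sum_kt^{p-k}e_k$.

Define the level of an axis $a$ as the least $\ell$ with $a\in V_\ell$. Then $b_t^Ta/t^{p-\ell}\to e_\ell^Ta\ne0$ as $t\to0$. So the probability that two axes of different levels are balanced tends to zero.

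Frame $r$ contains at least $q_r+1$ levels, namely those of its chosen axes and level $p$. If its levels have sizes $n_\ell\geq 1$, the number of ordered pairs of distinct axes sharing a level is
$$\sum n_\ell(n_\ell-1)\le(\max n_\ell)\sum(n_\ell-1)\le(p-q_r)(p-q_r-1).$$
Given the frame, all ordered pairs of distinct axes are equally likely. Hence (2.1) and Chebyshev's sum inequality give
$$G\le\frac12+\frac12\sum_rw_r\frac{(p-q_r)(p-q_r-1)}{p(p-1)}\le G^*(p,m).$$

For equality, choose $m$ frames such that any $p$ of their $mp$ axes are linearly independent. Independent uniformly distributed frames have this property almost surely. Give the frames equal probabilities. By compactness there is $\eta>0$ such that, for each unit $b$, at most $p-1$ axes satisfy $|b^Ta|<\eta$.

Choose the eigenvalues by permuting uniform variables on widely separated intervals, so that consecutive ratios exceed $\eta^{-2}$. Any two axes with $|b^Ta|\ge\eta$ are then balanced. Since $q\mapsto(p-q)(p-q-1)$ is convex and decreasing on $[0,p-1]$, (2.1) gives $F(b)\ge G^*(p,m)$. ∎

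As $p\to\infty$, $G^*(p,m)\to1/2+(1-1/m)^2/2$. The limit is $5/8$ for two frames and $13/18$ for three.

This argument finds a loss of order $1/m$ only, and says nothing about a fixed spectrum once $G^*(p,m)$ exceeds $\theta$. For that case we need two lemmas. The first describes what a small loss would imply. Put

$$\gamma=E\frac{\sqrt\kappa(\kappa-1)}{(\kappa+1)^2}\in(0,1/4],\qquad\varepsilon=\theta-G+p^{-1/2}.$$

With $\zeta\sim N(0,I_2)$, define
$$\psi(x_1,x_2)=E[h(x_1+\zeta_1,x_2+\zeta_2)(\zeta_1^2-1)],\qquad\phi(x)=E\psi(x,Z).$$
Both functions are bounded by 1 in absolute value, and $\phi$ is even. In part 3 below we perturb a Gaussian vector by a second one whose covariance depends on the first. This is in the spirit of the Hessian-guided steps of Subag (2021).

**Lemma 3.2.** *Let $\Sigma$ be orientationally uniform and write $v=v_1$.*

1. *$E\phi(Z)=0$ and $E[\phi(Z)(Z^2-1)]=-\gamma/(2\pi)$.*
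2. *If $H$ is a nonrandom symmetric matrix with $\|H\|\le1$, then $\operatorname{Var}(v^THv)\le C\varepsilon/\gamma$.*
3. *Suppose $g\sim N(0,I_p)$, $H$ is a random symmetric matrix with $\|H\|\le1$, and the pair $(g,H)$ is independent of $(v_1,\ldots,v_p)$. Then $|E[\phi(g^Tv)\,v^THv]|\le C\varepsilon/\gamma$.*

**Proof.** *Part 1.* Let $\xi$ be an independent copy of $\zeta$, let $w=(\xi+\zeta)/\sqrt2$, and let $\omega$ be the polar angle of $w$. Then $h(\xi+\zeta)=h(w)$ depends only on $\omega$, and
$$E(\zeta_1^2-1\mid w)=\tfrac12(w_1^2-1),\qquad E[(\xi_1^2-1)(\zeta_1^2-1)\mid w]=\tfrac14(w_1^4-6w_1^2+3).$$
As $E|w|^2=2$ and $E|w|^4=8$, the conditional means of these given $\omega$ are $\frac12\cos2\omega$ and $\frac14(\cos4\omega-2\cos2\omega)$. Symmetry of $h$ gives $E[h(w)\cos2\omega]=0$, while
$$E[h(w)\cos4\omega]=\frac2\pi E\int_0^{\arctan\sqrt\kappa}\cos4t\,dt=-\frac{2\gamma}\pi.$$
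This proves part 1.

For the other parts write $H_{kl}=v_k^THv_l$. Since $\sum_kH_{kk}=\operatorname{tr}H$ and $\sum_{k,l}H_{kl}^2=\|H\|_F^2$, exchangeability gives, for nonrandom $H$,
$$EH_{11}=\frac{\operatorname{tr}H}p,\qquad\operatorname{Cov}(H_{11},H_{22})\le0,\qquad EH_{12}^2\le\frac{\|H\|^2}{p-1}.\tag{3.1}$$
Let $n_\Delta$ be the density of $N(0,I_2+\Delta)$. On $\|\Delta\|\le1/2$, its first two derivatives in $\Delta$ are dominated by a fixed integrable function. On that set Taylor's theorem gives $\int|n_\Delta-n_{\Delta'}|\le C\|\Delta-\Delta'\|_F$ and
$$\int\left|n_\Delta(y)-n_0(y)\{1+\tfrac12(y^T\Delta y-\operatorname{tr}\Delta)\}\right|dy\le C\|\Delta\|_F^2.\tag{3.2}$$

*Part 2.* By rescaling, assume $\|H\|\le1/2$, and take $\beta\sim N(0,I+H)$. Given $v_1,v_2$, the variables $\beta^Tv_k$ have variances $d_k=1+H_{kk}\in[1/2,3/2]$ and covariance $H_{12}$. By (3.1), replacing this covariance by zero changes $EF(\beta)$ by at most $Cp^{-1/2}$.

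After the replacement, put $r=\sqrt{d_1/d_2}$. The conditional mean of $h$ is the expectation over $\kappa$ of
$$\frac1\pi\left\{\arctan(r\sqrt\kappa)+\arctan\frac{\sqrt\kappa}r\right\}=1-\frac1\pi\arctan\frac{\sqrt\kappa\,(r+r^{-1})}{\kappa-1}.$$
At $r=1$ that expectation is $\theta$. For $2\le x\le4/\sqrt3$, which is the range of $r+r^{-1}$,
$$\frac d{dx}\arctan\frac{\sqrt\kappa\,x}{\kappa-1}=\frac{\sqrt\kappa(\kappa-1)}{(\kappa-1)^2+\kappa x^2}\ge\frac34\,\frac{\sqrt\kappa(\kappa-1)}{(\kappa+1)^2}.$$
Also $r+r^{-1}-2\ge(d_1-d_2)^2/9$, and $E(d_1-d_2)^2\ge2\operatorname{Var}(H_{11})$ by (3.1). Therefore
$$G\le EF(\beta)\le\theta-\frac\gamma{6\pi}\operatorname{Var}(H_{11})+Cp^{-1/2},$$
which proves part 2.

*Part 3.* Suppose first that $\operatorname{tr}H=0$ and $\|H\|\le1/2$. Take $\beta=g+(I+H)^{1/2}g'$, where $g'\sim N(0,I_p)$ is independent of everything else. Apply (3.2) with $\Delta=(H_{kl})_{k,l\le2}$, conditionally on $g,H,v_1,v_2$. The term of order zero has mean $\theta$, and the two diagonal terms of order one have equal means. Thus
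$$G\le EF(\beta)\le\theta+E[\psi(g^Tv_1,g^Tv_2)H_{11}]+CE|H_{12}|+CEH_{11}^2.$$
The last two terms total at most $C\varepsilon/\gamma$, by (3.1) and part 2 applied conditionally on $H$.

By exchangeability we may replace $\psi(g^Tv_1,g^Tv_2)$ with $(p-1)^{-1}\sum_{l\ge2}\psi(g^Tv_1,g^Tv_l)$. The $g^Tv_l$ are independent standard normal variables, so this average is within $(p-1)^{-1/2}$ of $\phi(g^Tv_1)$ in $L^2$. Hence $E[\phi(g^Tv)H_{11}]\ge-C\varepsilon/\gamma$. Replacing $H$ by $-H$ gives the other inequality.

For general $H$, apply this to $\{H-(\operatorname{tr}H/p)I\}/4$. The omitted multiple of $I$ contributes at most $E|p^{-1}\sum_l\phi(g^Tv_l)|\le p^{-1/2}$. ∎

The next lemma shows that, with few axes, the quantities in parts 2 and 3 cannot both be small. Its proof uses the following standard bound. If $\Gamma=\sum_k\xi_kM_k$, with $M_k$ symmetric and $\xi_k$ independent standard normal, then
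$$E\operatorname{tr}\Gamma^4\le3\operatorname{tr}\{(E\Gamma^2)^2\}\le3\|E\Gamma^2\|\,E\|\Gamma\|_F^2.\tag{3.3}$$
This follows from Wick's formula and $\operatorname{tr}(M_kM_lM_kM_l)\le\operatorname{tr}(M_k^2M_l^2)$. Combining such a bound with spectral truncation is a device from the theory of noncommutative Khintchine inequalities; see Haagerup and Musat (2007).

**Lemma 3.3.** *Let $v$ be a random unit vector, supported on at most $mp$ lines, with $Evv^T=I/p$. Let $\phi$ be even, with $|\phi|\le1$, $E\phi(Z)=0$ and $\alpha=|E[\phi(Z)(Z^2-1)]|>0$. If $p\ge2^{13}m/\alpha^2$, then at least one of the following holds.*

1. *Some nonrandom symmetric $H$ with $\|H\|\le1$ satisfies $\operatorname{Var}(v^THv)\ge c\alpha^2/\sqrt m$.*
2. *Some pair $(g,H)$ independent of $v$, with $g\sim N(0,I_p)$, $H$ symmetric and $\|H\|\le1$, satisfies $|E[\phi(g^Tv)\,v^THv]|\ge c\alpha^3/\sqrt m$.*

**Proof.** *Step 1: shrinking the directions in which the axes cluster.* Let $v'$ be an independent copy of $v$. For $0\preceq R\preceq I$ put $L(R)=mp\,E(v^TRv')^4$. If the lines have unit vectors $a_l$ and probabilities $\mu_l$, two uses of the Cauchy–Schwarz inequality give
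$$L(R)\ge mp\sum_l\mu_l^2(a_l^TRa_l)^4\ge\{E(v^TRv)^2\}^2\ge(\operatorname{tr}R/p)^4.$$
Choose $R$ to maximize
$$\operatorname{tr}R/p+\tfrac12\{1+L(R)\}^{-1/2}.$$
Comparison with $I$ shows that $\operatorname{tr}R/p\ge1/2$, so $L=L(R)\ge1/16$. Define
$$u=R^{1/2}v,\quad u'=R^{1/2}v',\quad s=\sqrt{L/m},\quad K=71\sqrt L,\quad\eta=\alpha/16.$$
Then
$$K\ge1,\qquad\frac sK=\frac1{71\sqrt m},\qquad p^2E(u^Tu')^4=ps^2\ge\frac2{\eta^2}.\tag{3.4}$$

Let $W=p^2E[(u^Tu')^3uu'^T]$. For a unit vector $e$ and $0\le t\le1$, the matrix $R^{1/2}(I-tee^T)R^{1/2}$ is feasible. Differentiating the objective at $t=0$ gives
$$-e^TRe/p+(1+L)^{-3/2}m\,e^TWe/p\le0.$$
Since $1+L\le17L$ and $17^{3/2}<71$, it follows that
$$W\preceq Ks^2I.\tag{3.5}$$

On the space of symmetric matrices define the self-adjoint operator $T(A)=pE[(u^TAu)uu^T]$. Since
$$0\le\langle A,T(A)\rangle=pE(u^TAu)^2\le pE|Au|^2\le\|A\|_F^2,$$
its eigenvalues $t_1\ge t_2\ge\cdots$ lie in $[0,1]$. Let $A_k$ be corresponding orthonormal eigenmatrices. The identity $\sum_k(u^TA_ku)(u'^TA_ku')=(u^Tu')^2$ yields
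$$\sum_kt_k^2A_k^2=\sum_kT(A_k)^2=W,\qquad\sum_kt_k^2=\operatorname{tr}W=ps^2.\tag{3.6}$$

*Step 2: the case $\sum_{t_k>s}t_k^2>\eta^2ps^2$.* Put $T_0(A)=T(A)-\langle A,R\rangle R/p$, so that $\langle A,T_0(A)\rangle=p\operatorname{Var}(u^TAu)$. Let $(\tilde t_k,\tilde A_k)$ be its orthonormal eigenpairs in decreasing order. Interlacing gives $\tilde t_k\ge t_{k+1}$, so by (3.4),
$$Q:=\sum_{\tilde t_k>s}\tilde t_k^2\ge\eta^2ps^2-1\ge\eta^2ps^2/2.$$
The sum $\sum_kT_0(A_k)^2$ does not depend on the orthonormal basis. Using $(A-B)^2\preceq2A^2+2B^2$, we obtain
$$\sum_k\tilde t_k^2\tilde A_k^2\preceq2W+2\|R\|_F^2R^2/p^2\preceq3Ks^2I.$$

Let $\Gamma=\sum_{\tilde t_k>s}\xi_k\tilde t_k\tilde A_k$, with independent standard normal $\xi_k$. Then $E\operatorname{tr}\Gamma^2=Q$, and $E\operatorname{tr}\Gamma^4\le9Ks^2Q$ by (3.3). Hölder's inequality gives $Q^3\le(E\operatorname{tr}|\Gamma|)^2E\operatorname{tr}\Gamma^4$, so
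$$(E\operatorname{tr}|\Gamma|)^2\ge Q^2/(9Ks^2).$$

Let $S$ be the matrix sign of $\Gamma$, and let $\bar S$ be its orthogonal projection onto the span of $\{\tilde A_k:\tilde t_k>s\}$. Since $\operatorname{tr}|\Gamma|=\langle\bar S,\Gamma\rangle$, we also have $(E\operatorname{tr}|\Gamma|)^2\le Q\,E\|\bar S\|_F^2$. Some realization therefore has $\|\bar S\|_F^2\ge\eta^2p/(18K)$. For this fixed $S$,
$$\operatorname{Var}(u^TSu)=\frac{\langle S,T_0(S)\rangle}p\ge\frac{s\|\bar S\|_F^2}p\ge\frac{\eta^2s}{18K}.$$
By (3.4), alternative 1 holds with $H=R^{1/2}SR^{1/2}$.

*Step 3: truncation in the case $\sum_{t_k>s}t_k^2\le\eta^2ps^2$.* Let $z,z',z''$ be independent $N(0,I_p)$ vectors, independent of $(v,v')$. Define the symmetric matrix
$$B=pE[(u^Tz)(u^Tz')uu^T\mid z,z']=\sum_kt_k(A_kz)(A_kz')^T.$$
The second form follows by expanding $uu^T$ in the basis $(A_k)$ in both factors of $(uu^Tz)(uu^Tz')^T$. We approximate $B$ by a matrix of small operator norm. Write
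$$V=E(B^2\mid z)=\sum_kt_k^2(A_kz)(A_kz)^T=V_1+V_2,$$
where $V_1$ collects the terms with $t_k\le s$. Then $E\operatorname{tr}V=ps^2$ and $E\operatorname{tr}V_2\le\eta^2ps^2$.

For any square matrix $A$, $E(z^TAz)^2\le(\operatorname{tr}A)^2+2\|A\|_F^2$. Applying this to $A=A_kA_l$ and using (3.5) and (3.6),
$$E\|V_1\|_F^2\le\sum_{t_k\le s}t_k^4+2\operatorname{tr}W^2\le3Kps^4.$$

Put $\Lambda=3Ks^2/\eta^2$. Let $\Pi$ be the spectral projection of $V$ for $[0,\Lambda]$, and let $x=\operatorname{tr}\{(I-\Pi)V\}$. Since $\operatorname{tr}(I-\Pi)\le x/\Lambda$,
$$x\le\sqrt{x/\Lambda}\,\|V_1\|_F+\operatorname{tr}V_2\le\frac x2+\frac{\|V_1\|_F^2}{2\Lambda}+\operatorname{tr}V_2.$$
Hence $Ex\le3\eta^2ps^2$. As $\Pi$ depends only on $z$, the matrix $B_1=\Pi B\Pi$ satisfies
$$E\|B-B_1\|_F^2\le2E\|(I-\Pi)B\|_F^2=2Ex\le6\eta^2ps^2.$$

Given $z$, the matrix $B_1$ is linear in $z'$, and $E(B_1^2\mid z)\preceq\Pi V\Pi\preceq\Lambda I$. So (3.3) gives $E\operatorname{tr}B_1^4\le3\Lambda ps^2$. Obtain $B_2$ from $B_1$ by setting to zero the eigenvalues whose absolute value exceeds $D=3\sqrt K s/\eta^2$. Then $E\|B_1-B_2\|_F^2\le3\Lambda ps^2/D^2=\eta^2ps^2$. Altogether,
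$$\|B_2\|\le D,\qquad E\|B-B_2\|_F^2\le16\eta^2ps^2.\tag{3.7}$$

*Step 4: completion of the second case.* Put
$$g=R^{1/2}(z+z')/\sqrt2+(I-R)^{1/2}z'',\qquad M=pE[\phi(g^Tv)uu^T\mid z,z'].$$
Then $g\sim N(0,I_p)$. Given $v,v'$, the variables $u'^Tz$ and $u'^Tz'$ are independent, and each has covariance $u^Tu'/\sqrt2$ with $g^Tv$. The conditional mean of their product, given also $g^Tv$, is thus $\frac12(u^Tu')^2\{(g^Tv)^2-1\}$. It follows that
$$|E\langle M,B\rangle|=\tfrac\alpha2p^2E(u^Tu')^4=8\eta ps^2.$$

Define $\tilde g$ like $g$, with an independent copy of $z''$. Given $v,v'$, the standard normal variables $g^Tv$ and $\tilde g^Tv'$ have correlation $u^Tu'$. The Hermite expansion of $\phi$ has no term of degree below two, so Mehler's formula bounds the conditional mean of $\phi(g^Tv)\phi(\tilde g^Tv')$ by $(u^Tu')^2$. Hence
$$E\|M\|_F^2=p^2E[\phi(g^Tv)\phi(\tilde g^Tv')(u^Tu')^2]\le ps^2.$$

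By (3.7) and the Cauchy–Schwarz inequality, $|E\langle M,B_2\rangle|\ge4\eta ps^2$. The matrix $H=R^{1/2}B_2R^{1/2}/D$ is a function of $(z,z')$ with $\|H\|\le1$, and
$$|E[\phi(g^Tv)\,v^THv]|=\frac{|E\langle M,B_2\rangle|}{pD}\ge\frac{4\eta^3s}{3\sqrt K}\ge\frac{\eta^3s}K.$$
By (3.4), alternative 2 holds. ∎

The two lemmas give our main lower bound. It restricts only the total number of axes, however they are assembled into frames.

**Theorem 3.2.** *Suppose $\Sigma$ is orientationally uniform and its eigenvectors lie on a fixed set of at most $mp$ lines, as they do when $\Sigma$ has $m$ frames. Then, for an absolute constant $c_0>0$,*
$$\theta-G\ge\frac{c_0\gamma^4}{\sqrt m}-\frac1{\sqrt p}.$$
*In particular, $\theta-G\ge c_0\gamma^4/(2\sqrt m)$ whenever $p\ge4m/(c_0^2\gamma^8)$.*

**Proof.** We must show that $\varepsilon\ge c\gamma^4/\sqrt m$. Exchangeability gives $Ev_1v_1^T=I/p$, and part 1 of Lemma 3.2 shows that our $\phi$ meets the conditions of Lemma 3.3 with $\alpha=\gamma/(2\pi)$.

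If $p<2^{13}m/\alpha^2$, then Lemma 3.1 gives $\varepsilon\ge p^{-1/2}\ge c\gamma/\sqrt m$. Otherwise Lemma 3.3 applies. Either of its alternatives, combined with part 2 or part 3 of Lemma 3.2, yields $C\varepsilon/\gamma\ge c\gamma^3/\sqrt m$. ∎

It remains to show that the order $m^{-1/2}$ is attained. We use a case of Proposition 11 in the arXiv version of Barthe, Cordero-Erausquin, Ledoux and Maurey (2011): if $O$ is uniform on $SO(p)$ and the nonnegative functions $f_l$ depend on disjoint sets of columns of $O$, then
$$E\prod_lf_l\le\prod_l(Ef_l^2)^{1/2}.\tag{3.8}$$

**Theorem 3.3.** *For every $p$, every $m$, and every eigenvalue distribution allowed by Definition 3.1, there are $m$ frames which, when chosen with equal probabilities, satisfy $|F(b)-\theta|\le C/\sqrt m$ for all $b\ne0$. In particular, $\theta-G\le C/\sqrt m$.*

**Proof.** Take the frames from the columns of $m$ independent uniform elements of $SO(p)$. It suffices to prove $E\sup_{|b|=1}|F(b)-\theta|\le C/\sqrt m$ for each fixed $\kappa$, since we can then integrate over $\kappa$ and select a realization.

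Group the columns of each matrix into $\lfloor p/2\rfloor$ disjoint pairs $(x,y)$, giving $n\ge mp/3$ pairs in all. Write $\mathbb P_nf$ for the average of $f(x,y)$ over these pairs and $\mathbb Pf$ for its mean. Let
$$w_\pm=\frac{\sqrt\kappa\,x\pm y}{\sqrt{\kappa+1}},\qquad f_b=1\{\kappa(b^Tx)^2\ge(b^Ty)^2\}=1\{(b^Tw_+)(b^Tw_-)\ge0\}.$$
Then $\mathbb Pf_b=\theta$. As in Hoeffding (1963), $F(b)$ is the average of $\mathbb P_nf_b$ over permutations of the columns, whose signs do not matter. By Jensen's inequality it is enough to bound $E\sup_b|(\mathbb P_n-\mathbb P)f_b|$.

Suppose $|f|\le1$, $\mathbb Pf^2\le\sigma^2$ and $|\lambda|\le1/4$. From (3.8) and the bound $e^t\le1+t+t^2$ on $[-1,1]$,
$$E\exp\{\lambda n(\mathbb P_n-\mathbb P)f\}\le\{\mathbb Pe^{2\lambda(f-\mathbb Pf)}\}^{n/2}\le\exp(2n\lambda^2\sigma^2).$$
For a class of $N$ such functions, optimizing over $\lambda$ gives
$$E\max_f|(\mathbb P_n-\mathbb P)f|\le C\left\{\sigma\sqrt{\frac{\log2N}n}+\frac{\log2N}n\right\}.\tag{3.9}$$

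For $0\le l\le J=\lceil2\log_2m\rceil$, take a $2^{-l}$-net of the unit sphere with at most $(3\cdot2^l)^p$ points, and let $b_l$ be a point of it nearest to $b$. Each of $w_\pm$ is uniform on the sphere, so its orthogonal hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Hence $\mathbb P(f_b-f_{b'})^2\le|b-b'|$. Applying (3.9) to $f_{b_0}$ and to the increments $f_{b_l}-f_{b_{l-1}}$,
$$E\sup_b|(\mathbb P_n-\mathbb P)f_{b_J}|\le C\sum_{l=0}^J\left\{2^{-l/2}\sqrt{\frac{l+1}m}+\frac{l+1}m\right\}\le\frac C{\sqrt m}.$$

Finally, $f_b\ne f_{b_J}$ at a pair only if
$$\min_\pm|b_J^Tw_\pm|\le\frac1{m\sqrt p}\qquad\text{or}\qquad\max_\pm|(b-b_J)^Tw_\pm|>\frac1{m\sqrt p}.$$
For each point of the last net, the first event has probability at most $2/m$. By (3.9), its largest empirical frequency over that net has mean at most $C(J+1)/m$.

The second event requires the projection of $b-b_J$ onto the span of $x,y$ to have squared length above $1/(m^2p)$. Since $|b-b_J|\le m^{-2}$, this happens for at most $p/m^2$ pairs in each frame. Therefore
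$$E\sup_b\mathbb P_n|f_b-f_{b_J}|\le C(J+1)/m+3/m^2\le C/\sqrt m,$$
as required. ∎

These bounds concern the least favorable coefficients, whose distribution may depend on the list of frames but not on the frame that is drawn. We have not optimized the factor $\gamma^4$ in Theorem 3.2. The planar example of Section 2 shows that some condition on the dimension is needed for a loss of order $m^{-1/2}$, and we have not determined the order of the loss when $p$ is small relative to $m$.
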